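# The price of determinism in the quantum information bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic information bottleneck charges a representation for its entropy, which is the cost of storing it. We ask whether a quantum memory is cheaper than a classical one when the data and the labels are classical and the classical memory may be arbitrarily large. We show that it is. For smooth continuous data, every nontrivial classical optimum is strictly improved by superposing the indices of neighbouring clusters. At high resolution, the deterministic bottleneck for $k$-dimensional data costs a universal constant more than the ordinary bottleneck. A quantum memory strictly lowers this price of determinism for every $k$. For $k=1$ it falls from the classical value $\frac12\log\frac{\pi e}{6}$ to at most $\frac12\log\frac{e^2}{6}$. We also prove that the quantum price is always positive and equals $\frac12\log k+O(1)$. Hence the high-resolution advantage is present in every dimension and is bounded by an absolute constant.

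## 1 Introduction

A learner has to decide which part of its data is worth keeping. The information bottleneck [1] makes this decision by compressing data $X$ into a memory $T$ that remains informative about a label $Y$. Its deterministic version [2] measures compression by the entropy $H(T)$ in place of the mutual information $I(T:X)$. Quantum memories were introduced into the problem in Ref. [3] and studied further in Ref. [4]. Hayashi and Yang [5] treated both versions through the objective
$$f_\alpha=H(T)-\alpha H(T|X)-\beta I(T:Y),\tag{1}$$
and called the case $\alpha=0$ the quantum deterministic information bottleneck (QDIB).

Ref. [5] also showed that a quantum memory can beat a classical memory of the same dimension, even for classical $X$ and $Y$. Its analytical example rests on a rounding effect, which disappears when the classical memory is enlarged. The QDIB objective, however, already charges for storage, since $H(T)$ is the number of qubits per sample after Schumacher compression. It is therefore natural to drop the dimension constraint. Does a quantum memory still help, and by how much?

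Several works address neighbouring questions. Separations from classical memories of any size are known for a difference $I(T:Y)-I(T:Z)$ involving two noisy observations [6, 7]. Bottleneck problems with a quantum source or target are studied in Refs. [8, 9]. Nonorthogonal states reduce the entropy of simulators of stochastic processes [10, 11], where the memory generates a new output and need not be informative about a given label. For $\alpha=1$ and classical $X,Y$, Ref. [3] claimed that there is no advantage, and Ref. [5, Remark 4] identified a gap in the argument. To our knowledge, no separation from unrestricted classical memory was known for (1) with classical $X,Y$, for any $\alpha$.

We obtain three results.

First, a separation exists for every $\alpha<1$, already when $X$ and $Y$ are bits. For $\alpha=0$ and smooth continuous data, it holds at every $\beta$ for which the classical optimum is nontrivial.

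Second, we determine the optimal value as $\beta\to\infty$ in terms of one constant. For $k$-dimensional data, the values for $\alpha=0$ and $\alpha=1$ differ by a source-independent amount, which we call the *price of determinism*. Its classical value $\Delta_k^c$ is the space-filling loss of quantization theory [12–14]. We prove that its quantum value $\Delta_k$ is strictly smaller for every $k$. For $k=1$, an explicit encoder reduces the familiar loss of about $0.255$ bit to about $0.150$ bit.

Third, we prove a converse that holds for quantum memories of every dimension. Together, the results give
$$0<\Delta_k<\Delta_k^c\le\Delta_k+C,\qquad \Delta_k=\tfrac12\log k+O(1),$$
where $C$ is an absolute constant.

Section 2 defines the problem, and Section 3 proves the separations at finite $\beta$. Section 4 develops a mean-square error for quantum memories. Section 5 derives the high-resolution formula and applies it to approximate sufficient statistics. Sections 6 and 7 bound $\Delta_k$ from above and below. Section 8 concludes.

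## 2 The bottleneck with unrestricted memory

### 2.1 Problem definition

Throughout, $X$ and $Y$ are classical, $0\le\alpha\le1$, and logarithms are natural. We write $h$ for differential entropy and $h_2$ for binary entropy.

An *encoder* is a measurable map $x\mapsto\sigma_x$ into the states of a finite-dimensional system $T$. It is *classical* if all $\sigma_x$ are diagonal in one basis. We restrict $T$ to the support of $\sigma_T:=\mathbb E\,\sigma_X$.

Let $\mathcal I_{\alpha,\beta}$ be the infimum of (1) over all encoders of all finite dimensions. Let $\mathcal I^c_{\alpha,\beta}$ be the infimum over classical encoders. A constant encoder gives $f_\alpha=0$, so $\mathcal I_{\alpha,\beta}\le\mathcal I^c_{\alpha,\beta}\le0$. Since $T$ is prepared from $X$ alone,
$$f_\alpha+\beta I(X:Y)=R_\alpha(T)+\beta I(X:Y|T),\qquad R_\alpha(T):=H(T)-\alpha H(T|X).\tag{2}$$
Note that $R_\alpha(T)\ge I(T:X)$, and that $R_\alpha$ is concave in the distribution of $X$.

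### 2.2 Regular sources

We call $(X,Y)$ a *regular source of dimension $k$* under the following conditions.

**(R1)** $X$ has a continuous positive density on a closed cube in $\mathbb R^k$.

**(R2)** $Y$ takes finitely many values, and the functions $W_y(x):=P_{Y|X}(y|x)$ are positive and continuously differentiable.

**(R3)** The map $x\mapsto W(x):=(W_y(x))_y$ is injective, and the Fisher matrix $J(x):=\sum_y\nabla W_y\nabla W_y^{\mathsf T}/W_y$ is nonsingular everywhere.

## 3 Quantum advantage over classical memories of any size

### 3.1 Two bits

**Theorem 1.** *Let $X,Y$ be uniform signs with $\mathbb E XY=\theta\in(0,1)$. For every $\alpha<1$ there is $\beta_\alpha>\theta^{-2}$ such that*
$$\mathcal I_{\alpha,\beta}<0=\mathcal I^c_{\alpha,\beta}\qquad\text{for }\theta^{-2}<\beta\le\beta_\alpha .$$

*Proof.* Put $\varphi(m):=\log2-h_2(\frac{1+m}2)=\sum_{n\ge1}\frac{m^{2n}}{2n(2n-1)}$. Suppose that the symbol $j$ of a classical memory has probability $p_j$ and that $|\mathbb E[X|j]|=m_j$. Uniformity of $X$ gives $p_j(1+m_j)\le1$. Hence
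$$f_\alpha\ge\sum_jp_j\big[(1-\alpha)\log(1+m_j)+\alpha\varphi(m_j)-\beta\varphi(\theta m_j)\big].$$
For $0<m\le1$ we have $\log(1+m)\ge\varphi(m)>\theta^{-2}\varphi(\theta m)$. The ratio
$$\frac{(1-\alpha)\log(1+m)+\alpha\varphi(m)}{\varphi(\theta m)}$$
therefore exceeds $\theta^{-2}$, and it diverges as $m\to0$. Its minimum $\beta_\alpha$ exceeds $\theta^{-2}$, and $\mathcal I^c_{\alpha,\beta}=0$ for $\beta\le\beta_\alpha$.

Now encode $x$ as $\sqrt{1-\epsilon}\,|0\rangle+x\sqrt\epsilon\,|1\rangle$. Then $H(T|X)=0$ and $H(T)=h_2(\epsilon)$. Given $Y$, the state of $T$ has determinant $(1-\theta^2)\epsilon(1-\epsilon)$. Thus $f_\alpha=(1-\beta\theta^2+o(1))\,\epsilon\log\frac1\epsilon$, which is negative for small $\epsilon$. ∎

### 3.2 Continuous data

For continuous data, the advantage is not confined to a window of $\beta$.

**Theorem 2.** *For a regular source, $\mathcal I^c_{0,\beta}<0$ implies $\mathcal I_{0,\beta}<\mathcal I^c_{0,\beta}$.*

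The hypothesis holds for all sufficiently large $\beta$. The improvement comes from points near the boundary of two clusters, which can be encoded in a superposition at very little cost. We need this mechanism twice, so we state it for a general loss.

Let $d(x,c)\ge0$ be continuous on a product of compact sets. Given an encoder, a basis $\{|j\rangle\}$ and representatives $c_j$, define the *cost* as $H(T)+\mathbb E\,d(X,c_{\hat T})$. Here $\hat T$ is the outcome of measuring $T$ in that basis.

**Lemma 3.** *(i) The least classical cost is attained by a finite partition. If its cells have probabilities $p_j$, it assigns $x$ to an index minimizing $E_j(x):=d(x,c_j)-\log p_j$.*

*(ii) Let $g(x)$ be the difference between the two smallest numbers $E_j(x)$. Suppose that*
$$\Pr[g(X)\le z]\ge\kappa z\qquad(0\le z\le1)\tag{3}$$
*for some $\kappa>0$. Suppose also that, in some graph of maximum degree $n$, the two best indices are adjacent whenever $g(x)\le1$. Then a pure-state encoder lowers the cost by at least $ne^{-4n/\kappa}$.*

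*Proof.* (i) With at most $N$ symbols, the least cost is the minimum of $\mathbb E\min_jE_j(X)$ over representatives $(c_j)$ and probability vectors $(p_j)$. It is attained by compactness, and at the optimum $p_j$ is the probability of cell $j$. The minimum lies between $-\log\max_jp_j$ and $\max d$. A symbol with $p_j<e^{-\max d}\max_ip_i$ is never chosen. Thus at most $e^{2\max d}$ symbols are used, whatever $N$ is.

(ii) Let $A$ be the adjacency matrix. Put $w:=e^{-2n/\kappa}\le1/n$ and
$$\Lambda:=-\operatorname{diag}(\log p_j)-wA .$$
Encode $x$ as a ground state of $\Lambda+\operatorname{diag}(d(x,c_j))$, and let $\lambda(x)$ be its eigenvalue. Since $H(T)\le\operatorname{Tr}\sigma_T\Lambda+\log\operatorname{Tr}e^{-\Lambda}$, the cost is at most $\mathbb E\lambda(X)+\log\operatorname{Tr}e^{-\Lambda}$. The Golden–Thompson inequality gives
$$\operatorname{Tr}e^{-\Lambda}\le\sum_jp_j(e^{wA})_{jj}\le1+nw^2 .$$
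We always have $\lambda(x)\le\min_jE_j(x)$. When $g(x)\le1$, the $2\times2$ block of the two best indices gives
$$\min_jE_j(x)-\lambda(x)\ge\sqrt{g^2/4+w^2}-\frac g2\ge\frac{w^2}{g+w}.$$
By (3), the average of the left side is at least $\kappa\int_0^1\frac{w^2\,dz}{z+w}\ge\kappa w^2\log\frac1w=2nw^2$. The net gain is at least $nw^2$. ∎

*Proof of Theorem 2.* Take $d(x,c)=\beta D(W(x)\|c)$, with $c$ in the convex hull of the distributions $W(x)$. The least classical cost is $\mathcal I^c_{0,\beta}+\beta I(X:Y)$. For a quantum encoder, the cost bounds (2) from above, because $I(\hat T:Y)\le I(T:Y)$. We use the complete graph, so only (3) needs checking.

Since $\mathcal I^c_{0,\beta}<0$, the optimal partition has at least two cells. If $g=0$ with positive probability, (3) is immediate. Otherwise there are two congruent balls on which different indices are strictly best. Every segment joining a point of one ball to its translate in the other contains a zero of $g$. The function $g$ is Lipschitz and the density is bounded below, so Fubini's theorem gives (3). ∎

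**Remark 1.** The competition between $w^2\log(1/w)$ and $w^2$ is the one behind the Cooper instability [15]. Superposing two tied classical indices is also used in Ref. [16], for sequential prediction at fixed memory dimension. There the gain comes from tilting a measurement. Here the measurement is fixed, and the gain is in the entropy.

## 4 Mean-square error with a quantum memory

### 4.1 Definition and relation to the information loss

For $0<r<1$, put $\|Z\|_{\sigma,r}^2:=r\operatorname{Tr}\sigma ZZ^\dagger+(1-r)\operatorname{Tr}\sigma Z^\dagger Z$. For a real function $g$, define
$$M_r(g|T):=\min_Z\mathbb E\,\|g(X)-Z\|^2_{\sigma_X,r},\qquad M(g|T):=\int_0^1M_r(g|T)\,dr,\tag{4}$$
where $Z$ ranges over all complex matrices. For vector-valued $g$ we sum over components. For $g(x)=x$ we write $M(X|T)$.

For classical $T$, this is the usual minimum mean-square error. If $T$ contains a classical register, $M$ is the average over the values of that register. As a minimum of affine expressions, $M_r$ is concave in $r$. It is also monotone, homogeneous and concave in the distribution of $X$, which we allow to be unnormalized.

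We label eigenvectors by their eigenvalues $a,b$, counted with multiplicity. With $B:=\mathbb E\,g(X)\sigma_X$, minimization in an eigenbasis of $\sigma_T$ gives $M_r=\mathbb Eg^2-\sum_{a,b}|B_{ab}|^2/(ra+(1-r)b)$. Therefore
$$M(g|T)=\mathbb Eg^2-\sum_{a,b}|B_{ab}|^2\,\frac{\log a-\log b}{a-b}.\tag{5}$$
Divided differences at $a=b$ are understood as derivatives. The sum in (5) is the Kubo–Mori metric, and the integral over $r$ is a standard representation of it [17].

**Lemma 4.** *There is a measurement on $T$, independent of $g$, whose outcome $X'$ satisfies*
$$M(g|T)=\tfrac12\,\mathbb E|g(X)-g(X')|^2 .\tag{6}$$
*Moreover, fix the distribution of $X$ on a compact set, a continuous injective map $g$ on that set, and a finite-valued function $K(X)$ that is continuous almost surely. Then $M(g|T)\to0$ implies $H(K|T)\to0$.*

*Proof.* Use the measurement $P_X(dx')\int_0^\infty(\sigma_T+z)^{-1}\sigma_{x'}(\sigma_T+z)^{-1}dz$ of Ref. [18]. Its outcome has distribution $P_X$, and $\mathbb E\,g(X)g(X')$ equals the sum in (5). This proves (6).

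If $M(g|T)\to0$, then $X-X'\to0$ in probability. Hence $\Pr[K(X)\ne K(X')]\to0$. Fano's inequality and data processing give the second claim. ∎

**Lemma 5.** *Let $q_y:=\Pr[Y=y]$, and suppose that $\lambda^{-1}\le W_y(X)/q_y\le\lambda$ for all $y$. Then every encoder satisfies*
$$\lambda^{-5}\sum_y\frac{M(W_y|T)}{2q_y}\le I(X:Y|T)\le\lambda^{5}\sum_y\frac{M(W_y|T)}{2q_y}.$$

*Proof.* For $0\le z\le1$, let $Y_z$ have likelihoods $w_y:=q_y+z(W_y-q_y)$. Put $\ell(z):=I(X:Y_z)-I(T:Y_z)$, so that $\ell(0)=\ell'(0)=0$. Differentiating twice and using (5), we find
$$\ell''(z)=\sum_yM^{(y)}(g_y|T),\qquad g_y:=\frac{W_y-q_y}{w_y},$$
where $M^{(y)}$ is computed with the measure $w_yP_X$.

By monotonicity, $M^{(y)}$ is within a factor $\lambda$ of $q_yM$. Also,
$$g_y(x)-g_y(x')=\frac{q_y\,(W_y(x)-W_y(x'))}{w_y(x)w_y(x')}.$$
By (6), $M(g_y|T)$ is then within a factor $\lambda^4$ of $M(W_y|T)/q_y^2$. The claim follows from $\ell(1)=\int_0^1(1-z)\ell''(z)\,dz$. ∎

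### 4.2 An entropy bound

Let $X\in\mathbb R^k$ have a density $p$ bounded by a multiple of a Gaussian. Put $\rho(x):=p(x)\sigma_x$ and
$$h(X|T):=h(X)-I(T:X)=-\int\operatorname{Tr}\rho\log\rho\,dx-H(T).$$
Let $X_t$ be $X$ plus independent Gaussian noise of variance $t$ per coordinate. Its operator density $\rho_t$ solves the heat equation.

For $t>0$, the function $\rho_t$ and its derivatives have Gaussian decay. Since $\sigma_T>0$, we also have $\|\log\rho_t(x)\|=O(1+|x|^2)$. These bounds justify the differentiations and integrations by parts below.

For $k$-tuples of matrix-valued functions of $(x,r)$, define
$$\langle A,B\rangle_r:=\operatorname{Re}\sum_i\int\operatorname{Tr}A_i^\dagger\big(r\rho_tB_i+(1-r)B_i\rho_t\big)dx,\qquad\langle A,B\rangle:=\int_0^1\langle A,B\rangle_r\,dr .$$
Let $Z_{i,r}$ be the minimizer in (4) for the coordinate $X_i$. Define the *error* $U$ and the *score* $S$ by
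$$U_i:=x_i-Z_{i,r},\qquad r\rho_tS_i+(1-r)S_i\rho_t=-\partial_i\rho_t .$$
With $M_r=M_r(X|T)$, we have
$$\|U\|_r^2=M_r(X_t|T)=M_r+kt,\qquad\langle U,S\rangle_r=k,\qquad\frac d{dt}h(X_t|T)=\frac12\|S\|^2 .\tag{7}$$
The first identity holds because the noise is independent and centred. The other two follow by integration by parts.

**Lemma 6.** $\displaystyle h(X|T)\le\frac k2\int_0^1\log\frac{2\pi e\,M_r}{k}\,dr\le\frac k2\log\frac{2\pi e\,M(X|T)}{k}.$

*Proof.* By (7) and the Cauchy–Schwarz inequality, $\|S\|_r^2\ge k^2/(M_r+kt)$. Hence
$$h(X_t|T)-\frac k2\int_0^1\log\frac{2\pi e(M_r+kt)}k\,dr$$
is nondecreasing in $t$. Its limit at infinity is nonpositive, because $h(X_t|T)\le h(X_t)\le\frac k2\log[2\pi e(t+\mathbb E|X|^2)]$. Concavity of entropy gives $h(X|T)\le h(X_t|T)$, and we let $t\to0$. The second inequality is Jensen's. ∎

**Remark 2.** The heat-flow method is due to Stam [19], and Ref. [20] develops it with quantum side information. We retain the dependence on $r$ because Section 7 needs it.

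## 5 The high-resolution limit

### 5.1 The asymptotic formula

Define the *excess* of an encoder by
$$s_\alpha(X|T):=R_\alpha(T)+\tfrac12M(X|T)-h(X)+\tfrac k2\log2\pi .$$
With $\zeta(z):=z-1-\log z$, Lemma 6 gives
$$s_\alpha(X|T)\ge s_1(X|T)\ge\frac k2\int_0^1\zeta(M_r/k)\,dr\ge0 .\tag{8}$$

Let $\Delta_{k,\alpha}$ be the infimum of the excess over all encoders and all uniform distributions on parallelepipeds in $\mathbb R^k$. Define $\Delta^c_{k,\alpha}$ in the same way with classical encoders. We abbreviate $\Delta_k:=\Delta_{k,0}$ and $\Delta_k^c:=\Delta^c_{k,0}$.

**Theorem 7.** *For every regular source of dimension $k$, as $\beta\to\infty$,*
$$\mathcal I_{\alpha,\beta}=-\beta I(X:Y)+h(X)+\frac12\,\mathbb E\log\det\frac{\beta J(X)}{2\pi}+\Delta_{k,\alpha}+o(1).$$
*The same formula holds for $\mathcal I^c_{\alpha,\beta}$ with $\Delta^c_{k,\alpha}$. Moreover, $\Delta_{k,1}=\Delta^c_{k,1}=0$.*

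Thus the quantum advantage tends to zero for $\alpha=1$. For $\alpha=0$ it tends to $\Delta_k^c-\Delta_k$, whatever the source. The proof follows the localization scheme of classical quantization theory [13, 14, 21].

*Proof of Theorem 7.* The argument applies to both classes of encoders.

*Localization.* Fix $\epsilon\in(0,1)$. Partition the cube into small cubes with centres $x_l$, and let $K$ be the index of the cube containing $X$. If the partition is fine enough, Lemma 5 and (6) show that, for every encoder,
$$\beta I(X:Y|T,K=l)\quad\text{lies between}\quad\frac{1\pm\epsilon}2\,M\big(\sqrt{\beta J(x_l)}\,X\,\big|\,T,K=l\big).\tag{9}$$
We also require that each conditional density be at least $1-\epsilon$ times the uniform density, and that $|\log\det J(x_K)-\log\det J(X)|\le\epsilon$.

*Tiling.* Fix a parallelepiped $B$ and an encoder with excess $s$ for the uniform distribution on $B$. Let $\tilde X$ have a continuous positive density on any parallelepiped. To encode $L\tilde X$, tile space by translates of $B$, store the tile index classically, and apply the given encoder within the tile.

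The resulting excess is the average of the conditional excesses on the tiles. On complete tiles the conditional density becomes uniform as $L\to\infty$, so their excess tends uniformly to $s$. There are $O(L^{k-1})$ incomplete tiles. One of volume $v$ has probability $O(vL^{-k})$ and excess at most $O(1)+\log(1/v)$. Their total contribution is at most $O(1/L)$, so the excess is at most $s+o(1)$.

*Upper bound.* Store $K$ classically. Given $K=l$, apply the tiling construction to $\sqrt{(1+\epsilon)\beta J(x_l)}\,X$. Use (2) and (9), and then let $\beta\to\infty$, $s\to\Delta_{k,\alpha}$ and $\epsilon\to0$.

*Lower bound.* Given $K=l$, put $\tilde X:=\sqrt{(1-\epsilon)\beta J(x_l)}\,X$. Its distribution is a mixture of a uniform distribution on a parallelepiped, with weight $1-\epsilon$, and another bounded density. Both $R_\alpha$ and $M$ are concave, while mixing raises the differential entropy by at most $h_2(\epsilon)$. By (8), the conditional excess of $\tilde X$ is at least $(1-\epsilon)\Delta_{k,\alpha}-h_2(\epsilon)$.

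Average over $l$, using (9) and
$$R_\alpha(T)=R_\alpha(T|K)+H(K)-H(K|T),\qquad h(X)=h(X|K)+H(K),$$
together with $I(X:Y|T)\ge I(X:Y|TK)$. This shows that (2) is at least
$$h(X)+\frac12\mathbb E\log\det\frac{(1-\epsilon)\beta J(x_K)}{2\pi}+(1-\epsilon)\Delta_{k,\alpha}-h_2(\epsilon)-H(K|T).$$
By the upper bound, nearly optimal encoders have $I(X:Y|T)=O(\beta^{-1}\log\beta)$. Lemma 5 on the whole cube gives $M(W|T)\to0$, and Lemma 4 gives $H(K|T)\to0$. Let $\epsilon\to0$.

*The case $\alpha=1$.* Let $X$ be uniform on $[0,L]^k$, and let $T$ be $X$ plus standard Gaussian noise. Then $M(X|T)\le k$ and $I(T:X)=h(X)-\frac k2\log2\pi e+o(1)$ as $L\to\infty$. Hence the excess tends to zero. Finite quantizations of $T$ do not increase $I(T:X)$ and approximate $M(X|T)$. ∎

### 5.2 Approximate sufficient statistics

Ref. [5, Section 7] uses the deterministic bottleneck to find $\epsilon$-sufficient statistics, which satisfy $I(T:Y)\ge I(X:Y)-\epsilon$. Theorem 7 gives their least entropy.

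**Corollary 8.** *For a regular source, the infimum of $H(T)$ over $\epsilon$-sufficient quantum encoders is*
$$\frac k2\log\frac{k}{4\pi e\epsilon}+h(X)+\frac12\mathbb E\log\det J(X)+\Delta_k+o(1)\qquad(\epsilon\to0).$$
*For classical encoders, $\Delta_k$ is replaced by $\Delta_k^c$.*

*Proof.* The lower bound is Theorem 7 with $\beta=k/(2\epsilon)$. For the upper bound, take encoders optimal within $o(1)$ at $\beta$. Evaluating them at $(1\pm\delta)\beta$, applying Theorem 7 and letting $\delta\to0$ shows that $\beta I(X:Y|T)\to k/2$. They are therefore eventually $\epsilon$-sufficient when $\beta=(1+\delta)k/(2\epsilon)$, for any fixed $\delta>0$. Let $\delta\to0$. ∎

## 6 Quantum memory lowers the price of determinism

### 6.1 An explicit encoder

A subset of the line of length $v$ has variance at least $v^2/12$, with equality for an interval. This gives the classical value [12]
$$\Delta_1^c=\min_v\Big(\frac{v^2}{24}-\log v+\frac12\log2\pi\Big)=\frac12\log\frac{\pi e}6 .$$

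**Theorem 9.** $\displaystyle\Delta_k\le\frac k2\log\frac{e^2}6 .$

For one-dimensional data, a quantum memory thus saves at least $\frac12\log_2(\pi/e)>0.104$ bit per sample in the limit. The encoder has no cells. It uses phase states, as in Ref. [5, Section 4], with Gaussian amplitudes. Similar wave packets appear in the simulators of Ref. [11].

*Proof of Theorem 9.* Product encoders, with estimators acting on the separate factors, give
$$\Delta_{k+k'}\le\Delta_k+\Delta_{k'} .\tag{10}$$
It is therefore enough to treat $k=1$. Let $X$ be uniform on $[0,L]$, and put $\vartheta:=2\pi X/L$ and $v:=L^2/(24\pi^2)$. Prepare
$$\sum_{|n|\le v^{2/3}}\sqrt{\mu_n}\,e^{in\vartheta}|n\rangle,\qquad\mu_n\propto e^{-n^2/2v}.$$
Then $\sigma_T=\operatorname{diag}(\mu_n)$ and $H(T)=\frac12\log(2\pi ev)+o(1)$ as $L\to\infty$.

Apply (5) to $g=(\cos\vartheta,\sin\vartheta)$, with $z_n:=\frac12\log(\mu_n/\mu_{n+1})=(2n+1)/4v$. Up to a boundary term smaller than any power of $1/v$,
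$$M(g|T)=\sum_n\sqrt{\mu_n\mu_{n+1}}\Big(\cosh z_n-\frac{z_n}{\sinh z_n}\Big)=\frac{1+o(1)}{6v},$$
because the bracket equals $\frac23z_n^2+O(z_n^4)$.

To pass from the circle to the interval, also store the index $K$ of one of $m\ge2$ equal arcs containing $\vartheta$. By Lemma 4, $H(TK)=H(T)+o(1)$. Within an arc, arc length exceeds chord length by at most the factor $c_m:=(\pi/m)/\sin(\pi/m)$. Equation (6) and concavity give
$$M(X|TK)\le c_m^2\Big(\frac L{2\pi}\Big)^2M(g|T)=c_m^2+o(1).$$
Let $L\to\infty$ and then $m\to\infty$. The limiting excess is at most
$$\tfrac12\log(2\pi ev)+\tfrac12-\log L+\tfrac12\log2\pi=\tfrac12\log\tfrac{e^2}6 .\qquad∎$$

**Remark 3.** Comparing cells with balls gives Zador's bound $\Delta_k^c\ge\frac k2\log\frac{2e}{k+2}+\log\Gamma(\frac k2+1)$ [13]. For $k\le6$, this exceeds the bound in Theorem 9. In those dimensions, quantum encoding of each coordinate separately beats every classical vector quantizer.

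### 6.2 Advantage in every dimension

The exact value of $\Delta_k^c$ is unknown in general, but Lemma 3 lets us improve on it anyway.

**Theorem 10.** *For every $k$, $\Delta_k<\Delta_k^c$.*

*Proof.* Let $X$ be uniform on $[0,L]^k$. Take the optimal partition of Lemma 3 for $d(x,c)=|x-c|^2/2$. By the tiling argument, its excess tends to $\Delta_k^c$ as $L\to\infty$. A diagonal choice of $Z$ in (4) gives $M(X|T)\le\mathbb E|X-c_{\hat T}|^2$. It thus suffices to verify the hypotheses of Lemma 3(ii) with $\kappa$ and $n$ independent of $L$.

In this proof, constants depend only on $k$. Let $v_j:=L^kp_j$ be the cell volumes. Shift all $E_j$ by a common constant, so that $E_j(x)=|x-c_j|^2/2-\log v_j$.

First, the volumes are bounded above. Let $m_i$ be the mean absolute deviation of coordinate $i$ from its median in cell $j$. Cutting the cell at that median adds $p_j\log2$ to the entropy and lowers the loss by at least $p_jm_i^2/2$. Optimality gives $m_i^2\le2\log2$ for each $i$. By Markov's inequality, half of the cell lies in a ball of bounded radius, so $v_j=O(1)$.

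Second, $\min_jE_j$ is bounded above. Suppose that it exceeds $k/8+2$ throughout a unit cube. Add a representative at the centre of that cube with weight $L^{-k}$, and renormalize the weights. This gains at least $2L^{-k}$ and loses at most $L^{-k}$, contradicting optimality. Hence every unit cube contains a point $x$ at which some $E_j(x)\le k/8+2$. Since $v_j=O(1)$, we have $|x-c_j|=O(1)$, and $E_j$ is bounded above on that whole cube.

It follows that there is $C\ge1$ such that
$$E_j(x)\le\min_iE_i(x)+1\quad\Longrightarrow\quad|x-c_j|\le C\ \text{ and }\ v_j\ge1/C .$$
Join $j$ and $j'$ when $|c_j-c_{j'}|\le2C$. The two best indices are then adjacent whenever $g\le1$. The degrees are bounded, because the cells are disjoint, have volume at least $1/C$, and lie within distance $C$ of their representatives.

No index is best at both ends of a segment of length $3C$, so every such segment contains a zero of $g$. Where $g\le1$, the piecewise affine function $g$ has slope at most $2C$. For $z\le1$, the segment therefore contains an interval of length $z/2C$ on which $g\le z$. Cutting axis-parallel lines into such segments gives (3), with $\kappa$ independent of $L\ge3C$. ∎

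## 7 Limits of the quantum advantage

Could a sufficiently clever quantum encoder remove the price of determinism altogether? The next theorem rules this out and gives the sharp growth rate.

**Theorem 11.** *There is an absolute constant $C$ such that $\Delta_k\ge\frac12\log k-C$ for every $k$.*

**Corollary 12.** *For every $k$, we have $0<\Delta_k<\Delta_k^c\le\Delta_k+C'$, where $C'$ is absolute. Both $\Delta_k$ and $\Delta_k^c$ equal $\frac12\log k+O(1)$.*

*Proof.* Let $\omega_k$ be the volume of the unit ball. Zador's random-coding bound [13] provides $n$-point quantizers for the uniform distribution on a cube of volume $V$ with mean-square error at most $(1+o(1))\Gamma(1+\frac2k)(V/n\omega_k)^{2/k}$ as $n\to\infty$. Taking $V=n\omega_kk^{k/2}$ and using $H(T)\le\log n$ gives
$$\Delta_k^c\le\tfrac k2\Gamma(1+\tfrac2k)+\tfrac k2\log\tfrac2k+\log\Gamma(\tfrac k2+1)=\tfrac12\log k+O(1).$$
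By (10), $j\Delta_k\ge\Delta_{jk}$, which is positive for large $j$ by Theorem 11. The remaining assertions follow from Theorems 10 and 11. ∎

### 7.1 Reduction to a differential inequality

Let $X$ be uniform on a parallelepiped of volume $V$. With $U$ as in Section 4.2, put
$$N_x:=\sum_i\int_0^1\big(rU_iU_i^\dagger+(1-r)U_i^\dagger U_i\big)dr .$$
Then $H(T)+\frac12M(X|T)=\mathbb E\operatorname{Tr}\sigma_X(-\log\sigma_T+\frac12N_X)$. Replace each $\sigma_x$ by a ground state of the operator in parentheses. By (4) and the nonnegativity of relative entropy, this does not increase the excess. We may therefore assume that the encoder is pure. Then $s_0(X|T)=s_1(X|T)$, and every eigenvalue of $\rho(x)$ is $0$ or $1/V$.

Along the heat flow, define
$$\tau:=1+t,\qquad\hat U:=U/\tau,\qquad Q:=S-\hat U,$$
$$s(t):=s_1(X_t/\sqrt\tau\,|\,T)=\frac{M(X|T)+kt}{2\tau}-h(X_t|T)+\frac k2\log2\pi\tau .$$
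Equations (7) and (8), with $h(X|T)\le h(X_t|T)$, give
$$s(t)\ge0,\qquad s(0+)\le s_0(X|T),\qquad s'(t)=-\tfrac12\|Q\|^2 .\tag{11}$$

The idea is to follow the logarithms of the eigenvalues of $\rho_t$. They start at a single value and spread with variance at most about $kt$. A Cramér–Rao argument converts this limited spread into a lower bound of about $1/t$ on $\|Q\|^2$. Integration from $1/k$ to $1$ then gives $\frac12\log k$.

**Lemma 13.** *Suppose that $s(0+)\le\frac12\log k$ and that $t\in[1/k,1]$ satisfies*
$$s(t')\le\tfrac12\log\tfrac1{t'}\quad(0<t'\le t),\qquad s(0+)-s(t)\le\tfrac12\log kt .\tag{12}$$
*Put $\eta:=\max\{(kt)^{-1/6},t^{1/6}\}$. Then, at time $t$,*
$$\|Q\|^2\ge\frac{1-C\eta}t,$$
*where $C$ is absolute.*

*Proof of Theorem 11.* Suppose that $B:=\frac12\log k-s(0+)$ is positive. The function $\Psi(t):=s(t)+\frac12\log t$ is at most $-B$ on $(0,1/k]$, and $\Psi(1)\ge0$. Let $t_2$ be its first zero, and let $t_1$ be the last earlier time at which $\Psi=-B$. Then $t_1\ge1/k$, and (12) holds throughout $(t_1,t_2)$. By (11) and Lemma 13,
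$$B=\int_{t_1}^{t_2}\Psi'(t)\,dt\le\frac C2\int_{1/k}^1\big((kt)^{-1/6}+t^{1/6}\big)\frac{dt}t\le6C .$$
Hence $s_0(X|T)\ge\frac12\log k-6C$ for every encoder. ∎

### 7.2 Proof of Lemma 13

All implied constants below are absolute. In particular, they do not depend on the dimension of $T$. Steps 1–3 hold at every time in $(0,1]$ and use only $s\le k$.

At each $x$, work in an eigenbasis of $\rho_t(x)$, with eigenvalues $a,b$. Define
$$u_a:=\log(V\tau^{k/2}a),\qquad\omega:=u_a-u_b,\qquad\mathbb E_tF:=\int\sum_aaF(u_a)\,dx,\qquad\nu:=\sqrt{k(1+s(t))}.$$
A real function of $(a,b,r)$ acts on $S$, $\hat U$ and $Q$ by multiplying their $(a,b)$ entries.

**Step 1: entries joining very different eigenvalues are small.** Apply (8) to $X_t/\sqrt\tau$, and use $|z-1|=O(\sqrt{\zeta(z)}+\zeta(z))$. The function $\phi(r):=\|U\|_r^2-k\tau$ then satisfies $\int_0^1|\phi|=O(\nu)$. In particular, $\|\hat U\|^2=O(k)$.

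Concavity gives $\phi(\frac12)\le2\phi(r)-\phi(2r-\frac12)$. Averaging over $\frac14<r<\frac12$ yields $\phi(\frac12)\le O(\nu)$. By (7), $\|S\|_r^2=\|Q\|_r^2+2k/\tau-\|\hat U\|_r^2$. Therefore
$$\Big\langle S,\Big(1-\frac{\tanh(\omega/2)}{\omega/2}\Big)S\Big\rangle=\|S\|^2-\|S\|_{1/2}^2\le\|Q\|^2+O(\nu).$$
The multiplier on the left is at least a constant times $\min(\omega^2,1)$. Since $\hat U=S-Q$, we obtain
$$\langle A,\min(\omega^2,1)A\rangle=O(\|Q\|^2+\nu)\qquad\text{for }A\in\{S,\hat U,Q\}.\tag{13}$$

**Step 2: the squared error is nearly independent of the eigenvalue.** For a bounded real function $G$, put
$$G_0:=\frac{raG(u_a)+(1-r)bG(u_b)}{ra+(1-r)b}.$$
We claim that
$$\langle\hat U,G_0\hat U\rangle=\frac k\tau\,\mathbb E_tG+O(\nu\|G\|_\infty).\tag{14}$$

Assume $\|G\|_\infty\le1$. Split $\rho_t$ into $\rho^\pm:=\rho_t(2\pm G(u))/4$, whose masses $p_\pm$ lie in $[\frac14,\frac34]$. Define $n_\pm$ by $\int\operatorname{Tr}N_x\rho^\pm dx=p_\pm k\tau n_\pm$.

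By Lemma 6 and (4), the conditional entropy of the normalized density $\rho^\pm/p_\pm$ is at most $\frac k2\log(2\pi e\tau n_\pm)$. Mixing the two densities raises their average joint entropy by at most $\log2$, and does not lower the average entropy of $T$. Hence
$$\frac k2\sum_\pm p_\pm\zeta(n_\pm)\le s(t)+\log2 .$$
It follows that $n_\pm=1+O(\nu/k)$. Since $\langle U,G_0U\rangle=2\int\operatorname{Tr}N_x(\rho^+-\rho^-)\,dx$ and $\mathbb E_tG=2(p_+-p_-)$, this proves (14).

**Step 3: two approximate identities.** For $0<\xi\le1$, put $F(u):=1-\cos\xi u$ and $G:=F'+F''$. Then $|G|\le2\xi$ and $|G'|\le2\xi^2$. Define
$$G_1:=\frac{(F+F')(u_a)-(F+F')(u_b)}{u_a-u_b},\qquad G_2:=\frac{aF'(u_a)-bF'(u_b)}{a-b}.$$
The derivative of a matrix function is given by divided differences. The heat equation and integration by parts therefore give
$$\frac d{dt}\mathbb E_tF=\frac k{2\tau}\mathbb E_tF'-\frac12\langle S,G_1S\rangle .\tag{15}$$
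Expanding $\sum_i\int\partial_i\operatorname{Tr}[U_i^\dagger\rho_tF'(u)]\,dx=0$ in the same way gives
$$\langle\hat U,G_2S\rangle=\frac k\tau\,\mathbb E_tF' .\tag{16}$$

Each of $G_0,G_1,G_2$ is an average of values of $G$ between $u_a$ and $u_b$. Any two of them differ by at most
$$\min(4\xi,2\xi^2|\omega|)\le4\xi\big(\xi^2+\min(\omega^2,1)\big).$$
By (13), exchanging them in an inner product of two of $S,\hat U,Q$ causes an error $O(\delta)$, where
$$\delta:=\xi\big(k\xi^2+\|Q\|^2+\nu\big).$$
Subtracting (14) from (16) now yields
$$\langle\hat U,G_0Q\rangle=-\frac k\tau\,\mathbb E_tF''+O(\delta).\tag{17}$$
Next, write $\langle S,G_1S\rangle=\langle\hat U,G_1S\rangle+\langle\hat U,G_1Q\rangle+\langle Q,G_1Q\rangle$. The last term is $O(\delta)$. Substituting (16) and (17) into (15) gives
$$\frac d{dt}\mathbb E_tF=\frac k{2\tau}\,\mathbb E_tF''+O(\delta).\tag{18}$$

**Step 4: conclusion.** Fix $t$ as in the lemma, and choose $\xi:=\sqrt{\eta/(kt)}$. By the definition of $\eta$,
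$$\xi,\qquad\frac{1+\log kt}{\sqrt{kt}},\qquad\sqrt{t\big(1+\log\tfrac1t\big)}\qquad\text{are all }O(\eta^2).\tag{19}$$

As $t'\to0$, the density $\rho_{t'}$ converges to $\rho$ in $L^1$. The function $a\mapsto aF(u_a)$ is Lipschitz, and the only nonzero eigenvalue of $\rho$ is $1/V$. Hence $\mathbb E_{t'}F\to F(0)=0$. This is where the proof of the lemma uses purity.

By (11), (12) and (19),
$$\int_0^t\delta\,dt'\le\xi\Big(\eta+\log kt+O\Big(t\sqrt{k(1+\log\tfrac1t)}\Big)\Big)=O(\eta^2).$$
Integrating (18), with $F''\le\xi^2$, we obtain
$$\mathbb E_tF\le\frac\eta2+O(\eta^2).\tag{20}$$

We may assume that $\|Q\|^2\le1/t$ at time $t$, since otherwise there is nothing to prove. Then (12) and (19) give $\delta=O(k\xi^2\eta)$ and $\nu=O(k\eta^2)$. Since $F''=\xi^2(1-F)$ and $\tau\le1+\eta$, equations (17) and (20) imply
$$|\langle\hat U,G_0Q\rangle|\ge k\xi^2\big(1-O(\eta)\big).$$

On the other hand, $G^2\le\xi^2(2F+3\xi)$, and $(G_0)^2\le(G^2)_0$ by convexity. Applying (14) to $G^2$ and using (20), we get
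$$\|G_0\hat U\|^2\le k\xi^2\big(\eta+O(\eta^2)\big).$$
The Cauchy–Schwarz inequality finally gives
$$\|Q\|^2\ge\frac{k\xi^2}{\eta}\big(1-O(\eta)\big)=\frac{1-O(\eta)}t .\qquad∎$$

## 8 Discussion and conclusion

We have shown that the quantum advantage in the deterministic information bottleneck does not depend on limiting the size of the classical memory. For every regular source, each nontrivial classical optimum can be improved by superposition. At high resolution, the improvement tends to a constant that depends only on the dimension of the data. This constant is positive in every dimension and bounded uniformly over dimensions. Quantum memory therefore reduces the space-filling loss of classical quantization while retaining its growth rate $\frac12\log k$.

Two questions are not settled here. We have not determined $\Delta_k$ exactly, and it would be interesting to know whether the encoder of Theorem 9 is optimal for $k=1$, that is, whether $\Delta_1=\frac12\log(e^2/6)$. Also, for $\alpha=1$, Theorem 7 excludes an advantage only in the high-resolution limit. Whether the claim of Ref. [3] holds at finite $\beta$ with unrestricted memory remains open. Theorem 1 shows that $\alpha=1$ is the only value in $[0,1]$ for which such a claim can hold.
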